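\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbf{E}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\hX}{\hat{\mathbf{X}}}
\newcommand{\Om}{\mathbf{\Omega}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\ind}[1]{\mathbb{I}(#1)}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Network Recovery under a Node-Specific Degree Prior\\
by Completing the Square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
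We give a short proof, with a necessary correction, of the recovery error bound
of Tang, Tu, Wang and Xu for inferring a network from a sample of its edges. As
printed, the bound is false, and no estimator attains it. The original proof
tacitly assumes that the minimizer of the expected loss is feasible. Under that
assumption we obtain the full bound, with its universal constant equal to $1$.
Without it we obtain the same bound with one additional approximation term. The
argument completes a square in the observed loss, and the only probabilistic
results it quotes are Hoeffding's lemma and McDiarmid's inequality.
\end{abstract}

\section{Introduction}

Many networks are known only through some of their edges. A recorded interaction
between two proteins is evidence of a link, whereas a missing record may be
either a non-edge or an undiscovered edge. One way to handle such data is
positive-unlabeled (PU) matrix completion, which fits a matrix of small nuclear
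norm by weighted least squares and then thresholds it \citep{hsieh}.
\citet{tang} add a prior on the degree of each node. Their main theorem
(Theorem~2 there) bounds the number of mistakes in the recovered network.

This paper is about the proof of that theorem. The original argument passes from
mistakes to a label-dependent risk, and from there to the expected squared loss.
It then controls the loss by a uniform deviation bound, using symmetrization,
Rademacher contraction and the random matrix theorem of \citet{latala}. We
replace the two risk comparisons, the symmetrization and the contraction by one
algebraic identity, valid for every sample. The spectral estimate that remains
is proved in a few lines by the Gaussian shift method of \citet{catoni} and
\citet{adenali}.

We do not prove the statement literally as printed, because it is false
(Theorem~\ref{thm:false}). We prove its entire conclusion under the hypothesis
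that the original proof uses without stating, and we bound the cost of dropping
that hypothesis (Theorem~\ref{thm:main}).

Section~\ref{sec:recovery} describes the model, the counterexample and the
corrected bound. Section~\ref{sec:related} attributes the ideas we use, and
Section~\ref{sec:conclusion} concludes. The whole proof of the bound is in
Section~\ref{sec:proof}.

\paragraph{Notations.}
The unknown network $G=(V,E)$ is a simple undirected graph on $p\ge2$ vertices,
with adjacency matrix $\E$, maximum degree $d^*_{\max}$ and total degree
$s=2|E|$. The observed subgraph has adjacency matrix $\Om$. We write
$\ip{\X}{\Y}=\sum_{i,j}\X_{ij}\Y_{ij}$, and $\norm{\cdot}_F$, $\norm{\cdot}_2$,
$\norm{\cdot}_*$ for the Frobenius, spectral and nuclear norms. Sums over $i,j$
run over all ordered pairs, including $i=j$. The Euclidean length of a vector
$x$ is $|x|$, and $\ind{\cdot}$ is the indicator function.

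\section{Network Recovery under the Degree Prior}\label{sec:recovery}

We first recall the estimator and identify the hypothesis missing from its
guarantee. We then state the bound in a form that holds with or without this
hypothesis.

\subsection{The Model and the Missing Hypothesis}

Given $\alpha>0$ and estimated degrees $\bd\in\{1,\dots,p-1\}^p$ with maximum
$d_{\max}$, the prior of \citet{tang} is
\[
S_H(\X,\bd,\alpha)=\sum_{i=1}^p\sum_{k=1}^{p-1}
\Bigl(\frac{H_k}{H_{d_i}}\Bigr)^{\alpha}\X_{i,[k]},\qquad H_k=\log(k+1),
\]
where $\X_{i,[1]}\ge\dots\ge\X_{i,[p-1]}$ are the off-diagonal entries of row
$i$. For $t,r\ge0$, the feasible set is
\[
\calX=\{\X\in[0,1]^{p\times p}:\ \X=\X^\top,\ \norm{\X}_*\le t,\
S_H(\X,\bd,\alpha)\le r\}.
\]
It is compact and contains $\mathbf 0$. Each edge is observed independently with
probability $\rho\in(0,1)$. The network is assumed to satisfy
\begin{equation}\label{e:model}
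\E_{ij}=\ind{\X^*_{ij}>q}\ \text{ for some }\X^*\in\calX,
\qquad\text{where}\quad 0<q<\theta:=\frac{2-\rho}{3-2\rho}<1 .
\end{equation}
(The condition $q>0$ is implicit in \citet{tang}: a negative $q$ would create
loops, and their bound involves $1/q^2$.) The estimator $\hX$ is any minimizer
over $\calX$ of
\[
L(\X)=\sum_{i,j}w_{ij}(\X_{ij}-\Om_{ij})^2,\qquad
w_{ij}=\begin{cases}1-\rho/2&\text{if }\Om_{ij}=1,\\
\rho/2&\text{if }\Om_{ij}=0.\end{cases}
\]
Its number of mistakes and its expected recovery error are
\[
N=\#\{(i,j):\ind{\hX_{ij}>q}\ne\E_{ij}\},\qquad R=\bbE N .
\]
Put
\begin{gather*}
\gamma=\max\Bigl(\frac1{q^2},\frac1{(3-2\rho)(\theta-q)^2}\Bigr),\qquad
\kappa=\frac{\gamma(2-\rho)}{\rho},\\
A=tC\bigl(2\sqrt{d^*_{\max}}+\sqrt[4]{s}\bigr),\qquad
B=r\log_2^\alpha(d_{\max}+1).
\end{gather*}
The claim of \citet{tang} is that, for a universal constant $C$ and with
probability at least $1-\delta$, the error is at most
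\begin{equation}\label{e:claim}
4\kappa\Bigl(2\min(A,B)+\sqrt{\tfrac12 s\log(2/\delta)}\Bigr).
\end{equation}
They state this for $R$, although the probability qualifier suggests $N$. We
treat both readings. Under \eqref{e:model} alone, both fail.

\begin{theorem}\label{thm:false}
Fix $\rho$, $q$ and $\alpha$ as above, and let $c=(1-\rho)/8$, $t=p$ and
$r=p^2\log_2^\alpha p$. For every estimator computed from $\Om$, there is a
network satisfying \eqref{e:model} on which $R\ge2cp^2$ and
$\mathbb P(N>cp^2)\ge c$. In contrast, \eqref{e:claim} is $O(p^{3/2})$ for any
fixed $C$ and $\delta$.
\end{theorem}

\begin{proof}
\textbf{Every graph satisfies \eqref{e:model}.}
Each coefficient of $S_H$ is at most $\log_2^\alpha p$, so the constraint
$S_H\le r$ holds on all of $[0,1]^{p\times p}$, whatever $\bd$ is. Let $\J$ be
the all-ones matrix, $\eta=\min(q,1-q)/p$, and $\X^*=q\J+\eta(2\E-\J)$. This
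symmetric matrix has entries in $[0,1]$, thresholds to $\E$, and satisfies
\[
\norm{\X^*}_*\le qp+\eta\sqrt p\,\norm{2\E-\J}_F\le qp+(1-q)\sqrt p\le p .
\]

\textbf{A random graph cannot be recovered.}
Draw $G$ uniformly from all graphs on $V$, and fix $i\ne j$. This pair is a
non-edge with probability $1/2$ and an unobserved edge with probability
$(1-\rho)/2$. The conditional law of $\Om$ is the same in the two cases, so the
estimator predicts an edge at $(i,j)$ with the same probability $a$ in both. It
therefore errs there with probability at least
$a/2+(1-a)(1-\rho)/2\ge(1-\rho)/2$. Summing over the $p(p-1)\ge p^2/2$ ordered
pairs shows that some $G$ has $R\ge2cp^2$. Since $N\le p^2$, we also have
$R\le cp^2+p^2\,\mathbb P(N>cp^2)$, which gives the probability bound. Finally,
$s\le p^2$ and $A\le3Cp^{3/2}$.
\end{proof}

The gap in the original proof is as follows. Lemma~2 of \citet{tang} compares
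the expected loss with its entrywise, unconstrained minimum, which is attained
only at $\theta\E$. Their next step applies to this minimizer a deviation bound
that was proved only on $\calX$. The proof thus requires
\begin{equation}\label{e:feasible}
\theta\E\in\calX .
\end{equation}
This condition holds, for example, whenever $\E\in\calX$, but it does not follow
from \eqref{e:model}.

\subsection{Recovery Error Bound}

We measure the failure of \eqref{e:feasible} by
$\varepsilon=\min_{\M\in\calX}\norm{\M-\theta\E}_F^2$.

\begin{theorem}\label{thm:main}
Assume \eqref{e:model}, take $C=1$, and let $0<\delta<1$. Then
\begin{enumerate}
\item[(i)] $N\le3\kappa B$ for every sample $\Om$;
\item[(ii)] $R\le\kappa(8A+3\varepsilon)$, and with probability at least
$1-\delta$,
\[
N\le\kappa\bigl(8A+3\varepsilon+2\sqrt{s\log(1/\delta)}\bigr).
\]
\end{enumerate}
In particular, if \eqref{e:feasible} holds or if $B\le A$, then \eqref{e:claim}
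bounds $R$, and it bounds $N$ with probability at least $1-\delta$. In all
cases, the same is true with $A+3\varepsilon/8$ in place of $A$.
\end{theorem}

Thus the half of the original claim that concerns the degree prior is correct as
printed, and even holds deterministically. Only the nuclear norm half needs the
term $\varepsilon$. Since $\varepsilon\le p^2$, Theorem~\ref{thm:false} shows
that this term can be neither removed nor replaced by a smaller power of
$\varepsilon$.

The idea of the proof is to expand the observed loss around $\theta\E$. The
weights $w_{ij}$ are random, but they are never below $\rho/2$, so the quadratic
term controls $N$ without any concentration argument. At this particular center,
the linear term is exactly a multiple of the centered noise $\Om-\rho\E$. It is
the only term that needs a probabilistic estimate.

\section{Related Work}\label{sec:related}

The closest works are \citet{tang}, whose proof is the only earlier one of this
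bound that we know, and \citet{hsieh}, who analyze the same weighted loss
without the degree prior. The route through a label-dependent risk comes from
the latter paper, which builds on \citet{scott} and \citet{natarajan}. The value
$\theta$ and the comparison of $S_H$ with the $\ell_1$ norm already appear in
\citet{tang}, who also use trace duality and McDiarmid's inequality. Comparing a
least squares estimator with a feasible point, and bounding the cross term by
trace duality, is standard in low-rank estimation; see \citet{koltchinskii}.
Theorem~\ref{thm:false} reflects the familiar fact that the nuclear norm
restricts a sign pattern only when a margin is imposed, as in \citet{srebro}.

The spectral estimate in Lemma~\ref{lem:noise} is not new. Up to constants it
follows from \citet{latala}, whose theorem was reproved by \citet{vanhandel}
through Gaussian comparison. It is also a case of Theorem~1.2 of
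\citet{adenali}, proved by the PAC-Bayesian method that \citet{catoni} and
\citet{zhivotovskiy} had applied to matrices. Our proof of the lemma is that
argument for a symmetric matrix, with a change of variables in place of the
PAC-Bayesian inequality. Substituting it into the original proof would still
leave both risk comparisons, the symmetrization and the contraction. What we add
is their removal through identity \eqref{e:square}, together with the
deterministic bound (i) and the correction of the statement.

\section{Conclusion}\label{sec:conclusion}

Once its missing hypothesis is supplied, the recovery bound of \citet{tang}
follows from a completed square and an estimate on the norm of the sampling
noise. The proof gives explicit constants and uses no convexity of $\calX$. Like
the original theorem, it concerns an exact minimizer under uniform sampling. It
does not address the factorized algorithm used in their experiments.

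\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\paragraph{Problem setting}
Write $\T=\theta\E$, $\W=\Om-\rho\E$ and
$\norm{\Y}_w^2=\sum_{i,j}w_{ij}\Y_{ij}^2$, so that
\begin{equation}\label{e:weights}
\frac\rho2\norm{\Y}_F^2\le\norm{\Y}_w^2\le\frac{2-\rho}2\norm{\Y}_F^2 .
\end{equation}
The matrix $\W$ is symmetric and vanishes off the edges. Its values on the $s/2$
edges are independent, centered, and lie in $[-\rho,1-\rho]$. We use two
textbook facts.
\begin{itemize}
\item If $\xi$ is centered and lies in an interval of length $1$, then
$\bbE e^{u\xi}\le e^{u^2/8}$ for all $u\in\bbR$ \citep{hoeffding}.
\item If $Z$ is a function of $m$ independent variables, and altering any one of
them changes $Z$ by at most $b$, then $Z\le\bbE Z+b\sqrt{(m/2)\log(1/\delta)}$
with probability at least $1-\delta$ \citep{mcdiarmid}.
\end{itemize}

The first lemma bounds the number of mistakes by a linear function of the noise.

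\begin{lemma}\label{lem:square}
For every sample $\Om$ and every $\M\in\calX$,
\[
N\le\kappa\bigl(3\norm{\M-\T}_F^2+2\ip{\W}{\hX-\M}\bigr).
\]
\end{lemma}

\begin{proof}
We have $2w_{ij}(\Om_{ij}-\T_{ij})=\theta\W_{ij}$ at every entry. Indeed, both
sides equal $0$ on a non-edge, $-\rho\theta$ on an unobserved edge, and
$(2-\rho)(1-\theta)=\theta(1-\rho)$ on an observed edge. Expanding
$L(\X)=\norm{(\X-\T)-(\Om-\T)}_w^2$ therefore gives
\begin{equation}\label{e:square}
L(\X)=\norm{\X-\T}_w^2-\theta\ip{\W}{\X-\T}+L(\T).
\end{equation}
By \eqref{e:square} and \eqref{e:weights}, the inequality $L(\hX)\le L(\M)$
implies
\[
\rho\norm{\hX-\T}_F^2\le(2-\rho)\norm{\M-\T}_F^2+2\theta\ip{\W}{\hX-\M}.
\]
At a mistake, the threshold $q$ lies between $\hX_{ij}$ and
$\T_{ij}\in\{0,\theta\}$, so $|\hX_{ij}-\T_{ij}|\ge\min(q,\theta-q)$. Hence
$N\le(3-2\rho)\gamma\norm{\hX-\T}_F^2$. Combine the two bounds, using
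$(3-2\rho)\theta=2-\rho$ and $3-2\rho\le3$.
\end{proof}

The second lemma bounds the noise.

\begin{lemma}\label{lem:noise}
$\bbE\norm{\W}_2\le2\sigma$, where $\sigma=(d^*_{\max}+\sqrt s)^{1/2}$.
\end{lemma}

\begin{proof}
We may assume $s>0$. Let $g$ be a standard Gaussian vector in $\bbR^p$,
independent of $\Om$, and set
\[
f(y)=\frac{y^\top\W y}{\sigma}-\frac1{4\sigma^2}\sum_{i,j}\E_{ij}y_i^2y_j^2,
\qquad \Phi=\bbE_g\,e^{f(g)} .
\]
Hoeffding's lemma, applied on each edge with $u=2y_iy_j/\sigma$, gives
$\bbE_{\Om}\,e^{f(y)}\le1$ for every $y$. Thus $\bbE_{\Om}\Phi\le1$, and so
$\bbE_{\Om}\log\Phi\le0$.

Now fix $\Om$, and let $x$ be an eigenvector for the largest eigenvalue
$\lambda_{\max}(\W)$, scaled so that $|x|^2=\sqrt s$. Translating the Gaussian
integral by $x$ and applying Jensen's inequality, we get
\[
\log\Phi=\log\bbE_g\,e^{f(g+x)-g^\top x-|x|^2/2}
\ge\bbE_g f(g+x)-\frac{\sqrt s}2 .
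\]
Since $\W$ and $\E$ have zero diagonal,
\[
\bbE_g f(g+x)=\frac{x^\top\W x}{\sigma}
-\frac1{4\sigma^2}\sum_{i,j}\E_{ij}(x_i^2+1)(x_j^2+1).
\]
The last sum is at most $|x|^4+2d^*_{\max}|x|^2+s=2\sigma^2\sqrt s$. Therefore
$\log\Phi\ge\sqrt s\,(\lambda_{\max}(\W)/\sigma-1)$, and averaging over $\Om$
yields $\bbE\lambda_{\max}(\W)\le\sigma$. The same argument applies to $-\W$. As
$\W$ has trace zero, both largest eigenvalues are nonnegative, so
$\norm{\W}_2\le\lambda_{\max}(\W)+\lambda_{\max}(-\W)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{(i)} Every coefficient of $S_H$ is at least
$1/\log_2^\alpha(d_{\max}+1)$, so $\sum_{i\ne j}\X_{ij}\le B$ for all
$\X\in\calX$. Taking $\X=\X^*$ gives $qs\le B$. The number of false negatives is
thus at most $s\le B/q\le\kappa B$. Next, expanding $L(\hX)\le L(\mathbf 0)$
gives
\[
\norm{\hX}_w^2\le(2-\rho)\ip{\Om}{\hX}\le(2-\rho)B .
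\]
Each false positive, on or off the diagonal, contributes at least $\rho q^2/2$
to the left side. So there are at most $2\kappa B$ of them.

\textbf{(ii)} Let $Z$ be the maximum of $\ip{\W}{\Y}$ over all symmetric
$\Y\in[-1,1]^{p\times p}$ with $\norm{\Y}_*\le2t$. Choose $\M\in\calX$ attaining
$\varepsilon$. Since $\hX-\M$ is such a matrix $\Y$, Lemma~\ref{lem:square}
gives
\[
N\le\kappa(3\varepsilon+2Z).
\]
By the duality $\ip{\W}{\Y}\le\norm{\W}_2\norm{\Y}_*$ and Lemma~\ref{lem:noise},
we have $\bbE Z\le4t\sigma\le4A$, which proves the bound on $R$. Altering the
observation of one of the $s/2$ edges changes $Z$ by at most $2$. McDiarmid's
inequality then gives $Z\le4A+\sqrt{s\log(1/\delta)}$ with probability at least
$1-\delta$, which proves the bound on $N$.

Finally, the smaller of the bounds in (i) and (ii) is at most
\[
4\kappa\Bigl(2\min\bigl(A+\tfrac38\varepsilon,\,B\bigr)
+\sqrt{\tfrac12 s\log(2/\delta)}\Bigr).
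\]
This equals \eqref{e:claim} when $B\le A$, and also under \eqref{e:feasible},
where $\varepsilon=0$.
\end{proof}

\paragraph{Remark.}
The concentration step of \citet{tang} treats $\Om_{ij}$ and $\Om_{ji}$ as
independent. Our proof covers that convention too. The noise is only ever paired
with symmetric matrices, so after \eqref{e:square} it can be replaced by
$(\W+\W^\top)/2$, which has all the properties listed after \eqref{e:weights}.
Theorem~\ref{thm:false} then holds with $(1-\rho)^2$ in place of $1-\rho$.

\end{document}
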